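# When Equivalent Causal Graphs Reverse Every Effect: A Sharp Threshold for Program Redesign in Linear Models

Claude

*Autonomous unpublished manuscript*

**Problem definition.** Anderer, Kaynar and Mitrofanov select a program modification by maximizing its worst-case long-term gain over the causal graphs that the data cannot distinguish. They guarantee that this gain is nonnegative. We determine how far that guarantee can be improved in their linear model.

**Methodology/results.** Let κ be the condition number of the residual covariance of the m surrogates. For large m, we construct models that meet all their assumptions and have log κ ≤ (π² + o(1))/log m. In these models every surrogate has effect 1 + o(1) in one graph and −1 + o(1) in an equivalent graph, and every nonzero modification is harmful in some equivalent graph. The constant π² is optimal. Suppose modifications may have either sign and face a Euclidean budget. If m → ∞ and log m · log κ → 2πθ, the share of the known-graph gain that can be guaranteed across models tends to cos(min{θ, π/2}). We also prove that the effect vectors of any two candidate graphs form an angle of O(log ω · log κ), where ω is the size of the largest unresolved clique, whatever the number of surrogates.

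**Managerial implications.** Nearly uncorrelated surrogates do not by themselves make a redesign safe. When log m · log κ is small, an explicit redesign of unrestricted sign is nearly optimal under every candidate graph.

*Key words:* surrogates; Markov equivalence; robust program design; Cholesky factorization; lower bounds

## 1. Introduction

After a pilot, a policymaker must decide which short-term responses the next version of a program should strengthen. The answer depends on how those responses affect one another, and data often leave the direction of these effects open.

Anderer, Kaynar and Mitrofanov (henceforth AKM) address this problem with COMB-PC, an algorithm that learns a class of candidate graphs from a short-term experiment and a long-term observational sample. Their Proposition 2 shows that two candidates can value a modification differently. Their Theorem 3 shows that maximizing the worst-case gain does no harm, because the status quo is always available. Neither result says when the rule finds an improvement.

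If the surrogates are uncorrelated given treatment and covariates, all candidate graphs agree. One might therefore expect them nearly to agree whenever the residual covariance is close to the identity in operator norm. We show that this is false, and we find how close it must be.

### 1.1. Contributions

All results concern AKM's linear model at the population level.

- *Limits on disagreement.* We bound the angle between the effect vectors of candidate graphs in two ways. Theorem 1 uses the largest unresolved block and has the optimal leading constant. Theorem 2 uses only the largest unresolved clique and is optimal up to a constant factor.
- *Complete reversal.* Theorem 3 reverses all m effects at once while the residual covariance tends to the identity. In these models the status quo is the only modification that is harmless in every candidate graph.
- *The value of robust selection.* Theorem 4 gives the exact limiting guarantee under a Euclidean budget. It vanishes at log m · log κ = π². If modifications must be nonnegative and all true effects are nonnegative, it vanishes at π²/2.

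Section 2 discusses related work and Section 3 sets out the model. Sections 4–6 present the results, and Section 7 concludes. Proofs are in the appendix.

## 2. Literature Review

Three lines of work are relevant.

*Effects over an equivalence class.* Maathuis et al. (2009) and Guo and Perković (2021) enumerate the total effects compatible with a class. Emadi (2026) shows that the orderings of a complete Gaussian graph generically have different interventional distributions. AKM and Li et al. (2026) make decisions that are robust over a class. We know of no earlier sharp bound on the disagreement within a class in terms of the condition number.

*Surrogates and variable importance.* The surrogate paradox (Chen et al. 2007) concerns the sign of the existing treatment's effect. That effect is identified in our examples, and only the effects of modifications are reversed. The graph-free redesign in Theorem 1 is proportional, for standardized variables, to the CAR scores of Zuber and Strimmer (2011), who proposed them for variable selection.

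*Triangular factors.* Triangular truncation has logarithmic norm (Kahan 1973), and Mathias (1993) found the exact constant h_k used below. Edelman and Mascarenhas (1995) proved a logarithmic perturbation bound for Cholesky factors. It already implies an angle of O(log m · log κ), without the sharp constant.

The closest work to our construction is Qi and He (2026, Section 4), who build on an example of Davidson and Huang. They approximate Cholesky factors of complex circulant matrices near the identity by unitary matrices with large phases, and the constant 1/(2π) appears in their phases. Thus the approximate rotation of a Cholesky factor is known, as is the method of differentiating the factorization.

We add three ingredients: a matching angle bound for every covariance matrix, the replacement of dimension by clique size, and the exact realization of prescribed effects under two orderings. The last of these lets us reverse every coordinate and rule out every modification.

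## 3. Problem Setup

There are covariates X, a binary treatment W, surrogates S₁, …, S_m, and long-term outcomes whose weighted sum is Y. AKM's Assumptions 1–8 require:

- a common mechanism and comparable samples;
- randomized treatment;
- edges that respect the order of the stages, with none from W to an outcome;
- the Markov, faithfulness and causal sufficiency conditions;
- correct independence tests.

We call a model *admissible* if it meets these assumptions, has a finite nonsingular covariance matrix, and has linear post-treatment equations whose errors have mean zero given the parents. Surrogates and outcomes may be continuous, as in AKM's simulations. By their Theorem 1, COMB-PC returns a set **G** of Markov equivalent, stage-respecting DAGs that contains the true graph G\*.

For G ∈ **G**, regress each post-treatment variable on its parents. Let Γ_G ∈ ℝ^m list the resulting total effects of the surrogates on Y. A modification δ adds δ_jW to the equation of S_j, and its gain is

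$$\Delta_G(\delta)=\delta^\top\Gamma_G .$$

Let Σ be the covariance of the residuals of S after linear regression on (X, W), and let κ be its condition number. Let b be the coefficient vector of S in the regression of Y on (X, S). We assume b ≠ 0, since otherwise all gains vanish.

Norms are Euclidean or operator norms unless marked otherwise. Logarithms are natural, and implied constants are absolute.

**Definition 1 (Blocks).** The *blocks* of a family **F** ⊆ **G** are the strongly connected components, among the surrogates, of the union of its graphs. We write k for the size of the largest block of **G**. We write ω for the size of the largest *unresolved clique*, meaning a clique contained in a block of **G**. Thus ω ≤ k ≤ m.

Let (B_G)_{ji} be the coefficient on S_i → S_j, and put L_G = (I − B_G)⁻¹. Let D_G be the diagonal matrix of the surrogates' error variances.

**Lemma 1 (Factorization).** *In an admissible model:*

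*(i) For G ∈ **G**, we have $\Sigma=L_GD_GL_G^\top$, $\Gamma_G=L_G^\top b$ and $\|\Gamma_G\|\ge\kappa^{-1/2}\|\Gamma_{G^*}\|$.*

*(ii) For nonempty **F** ⊆ **G**, order its blocks topologically. Write $\Sigma=L_0\Sigma_0L_0^\top$ with L₀ block unit lower triangular and Σ₀ block diagonal, and put $b_0=L_0^\top b$. Then Σ₀ has condition number at most κ. For G ∈ **F**, the block diagonal part $\tilde L_G$ of L_G satisfies*

$$\Sigma_0=\tilde L_GD_G\tilde L_G^\top,\qquad \Gamma_G=\tilde L_G^\top b_0 .$$

## 4. How Far Can Equivalent Graphs Disagree?

### 4.1. A Bound in the Block Size

Define

$$h_k=\frac1k\sum_{l=1}^k\Big|\cot\frac{(2l-1)\pi}{2k}\Big|,\qquad \Theta=\frac{1+h_k}{4}\log\kappa .$$

Pairing symmetric terms and using cot x ≤ 1/x gives h_k ≤ (2/π)(log k + 2). Hence

$$\Theta\le\frac{(\log k+4)\log\kappa}{2\pi}.\tag{1}$$

**Theorem 1 (A common direction).** *In an admissible model, take **F** = **G** and let δ° be the unit vector along $\Sigma_0^{1/2}b_0$. Then*

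$$\angle(\delta^\circ,\Gamma_G)\le\Theta\qquad\text{for every }G\in\mathbf G .$$

*The same bound, with m in place of k, holds for the direction $\Sigma^{1/2}b$.*

The second direction requires no graph learning. For example, AKM's year-two analysis has eight candidate surrogates, and h₈ < 1.85. In any admissible model of that size with κ ≤ 9, the direction Σ^{1/2}b has positive gain in every candidate graph. Its entries need not all be positive.

### 4.2. A Bound in the Clique Size

A sparse graph can have very large blocks. An unoriented path, for instance, has k = m and ω = 2. Up to a constant, only the cliques matter.

**Theorem 2 (Clique bound).** *There is an absolute constant C such that, in every admissible model and for all G, G′ ∈ **G**,*

$$\angle(\Gamma_G,\Gamma_{G'})\le C\log\omega\,\log\kappa .$$

The proof shows that the blocks of a *pair* of equivalent DAGs are interval graphs. On an interval graph, the cost of triangular truncation is logarithmic in the clique size.

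## 5. Reversing Every Effect

Let Σ be a positive definite correlation matrix, and consider

$$W\sim\text{Bernoulli}(1/2),\qquad S=\beta W+\xi,\qquad Y=b^\top S+\varepsilon,\tag{2}$$

where W, ξ ∼ N(0, Σ) and ε ∼ N(0, 1) are independent. Both samples are drawn from this law.

For an ordering σ of the surrogates, let G_σ contain all edges W → S_j and S_j → Y, and all edges between surrogates that follow σ. Successive regressions represent (2) as a linear model on G_σ with independent errors. Its effect vector is $\Gamma_\sigma=L_\sigma^\top b$, where L_σ is the unit triangular factor of Σ in that order. We write → for the order 1, …, m and ← for its reverse.

**Lemma 2 (Admissibility).** *For a dense set of pairs (Σ, b), there is a β for which all m! of these models are admissible and **G** consists of the graphs G_σ.*

Let z(ψ) = (sin ψ, cos ψ, sin ψ, cos ψ, …) ∈ ℝ^m.

**Proposition 1 (Prescribed effects).** *For all sufficiently large m, all θ ∈ (0, π/2] and all real ψ, there are a correlation matrix Σ, a vector b and a number λ = 1 + O(log⁻² m) such that*

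$$\Gamma_\to=z(\psi),\qquad\Gamma_\leftarrow=\lambda\,z(\psi-2\theta),\qquad \log\kappa\le\frac{2\pi\theta}{\log m}+O\Big(\frac{\log\log m}{\log^2m}\Big).$$

The angle between these two vectors tends to 2θ, and k = ω = m. Together with Lemma 2, this shows that the leading constant in Theorem 1 and the order of Theorem 2 are optimal.

**Theorem 3 (Complete reversal).** *For every sufficiently large m, there is an admissible model with m surrogates, one outcome and a correlation matrix Σ such that:*

*(i) log κ ≤ π²/log m + O(log log m / log² m).*

*(ii) Every entry of $\Gamma_{G^*}$ is 1 + O(log⁻² m). For some G′ ∈ **G**, every entry of $\Gamma_{G'}$ is −1 + O(log⁻² m).*

*(iii) For every nonzero δ ∈ ℝ^m, some G ∈ **G** has Δ_G(δ) < 0.*

Property (iii) and the signs in (ii) persist under small perturbations of (Σ, b).

No other use of the two samples avoids this conclusion. Each G ∈ **G** is the true graph of an admissible model with the same data distribution. A rule that outputs a bounded δ, possibly at random, therefore has expected gain Δ_G(𝔼δ), with the same 𝔼δ in all these models. By (iii), this gain is either zero in all of them or negative in at least one, at every sample size.

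## 6. The Value of Robust Program Selection

Suppose modifications face the budget ‖δ‖ ≤ 1. A policymaker who knew the graph would gain $\|\Gamma_{G^*}\|$. The worst-case rule certifies the share

$$V=\frac{\max_{\|\delta\|\le1}\min_{G\in\mathbf G}\Delta_G(\delta)}{\|\Gamma_{G^*}\|}\in[0,1].$$

AKM's menus use δ ≥ 0. For models with $\Gamma_{G^*}\ge0$, let V₊ be the same ratio with this restriction added.

Let v(m, κ̄) be the infimum of V over admissible models with m surrogates and κ ≤ κ̄. Define v₊(m, κ̄) likewise, over those that also have $\Gamma_{G^*}\ge0$.

**Theorem 4 (Cosine laws).** *Let m → ∞ and log m · log κ_m → 2πθ, where κ_m ≥ 1 and 0 ≤ θ < ∞. Then*

$$v(m,\kappa_m)\to\cos\big(\min\{\theta,\pi/2\}\big),\qquad v_+(m,\kappa_m)\to\cos\big(\min\{2\theta,\pi/2\}\big).$$

*If θ > π/2, then for large m some such model has V = 0. If θ > π/4, the same holds for V₊.*

## 7. Discussion and Conclusions

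AKM's guarantee of a nonnegative gain can be strengthened to near-optimality under a Euclidean budget when log ω · log κ is small and modifications may have either sign. It cannot be strengthened to a positive gain under the assumption κ → 1 alone. The quantities κ, k and ω are all identified from the two samples, so the sufficient conditions can be examined before a redesign is chosen.

The results have limits. The constructions require a very large m, which we have not optimized, and we make no claim that reversal occurs in the Uganda data. They use Gaussian errors and are faithful, but we give no lower bound on their nonzero partial correlations. Theorems 1 and 2 hold for every m and need no Gaussianity. Finally, we have not determined the best constant in Theorem 2.

## References

Anderer, A., N. Kaynar, D. Mitrofanov. Redesigning policies for lasting impact with causal graphs: Evidence from Uganda's Youth Opportunities Program. Working paper.

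Andersson, S. A., D. Madigan, M. D. Perlman. 1997. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics* **25** 505–541.

Chen, H., Z. Geng, J. Jia. 2007. Criteria for surrogate end points. *Journal of the Royal Statistical Society B* **69** 919–932.

Ding, G., B. Oporowski. 1995. Some results on tree decomposition of graphs. *Journal of Graph Theory* **20** 481–499.

Edelman, A., W. F. Mascarenhas. 1995. On Parlett's matrix norm inequality for the Cholesky decomposition. *Numerical Linear Algebra with Applications* **2** 243–250.

Emadi, S. M. 2026. The causal description gap: Information-theoretic separations across Pearl's hierarchy. arXiv:2605.02177.

Guo, F. R., E. Perković. 2021. Minimal enumeration of all possible total effects in a Markov equivalence class. *AISTATS*. arXiv:2010.08611.

Kahan, W. 1973. Every n×n matrix Z with real spectrum satisfies ‖Z − Z\*‖ ≤ ‖Z + Z\*‖(log₂ n + 0.038). *Proceedings of the AMS* **39** 235–241.

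Li, M. A., J. Sinnott, M. Kohandel, A.-H. Karimi. 2026. Robust recourse under causal graph ambiguity. arXiv:2611.34723.

Maathuis, M. H., M. Kalisch, P. Bühlmann. 2009. Estimating high-dimensional intervention effects from observational data. *Annals of Statistics* **37** 3133–3164.

Mathias, R. 1993. The Hadamard operator norm of a circulant and applications. *SIAM Journal on Matrix Analysis and Applications* **14** 1152–1167.

Qi, G., W. He. 2026. The Macaev ideal and boundary spectra of compressed shifts. arXiv:2612.41112.

Verma, T., J. Pearl. 1990. Equivalence and synthesis of causal models. *Uncertainty in Artificial Intelligence* 255–270.

Wood, D. R. 2009. On tree-partition-width. *European Journal of Combinatorics* **30** 1245–1253.

Zuber, V., K. Strimmer. 2011. High-dimensional regression and variable selection using CAR scores. *Statistical Applications in Genetics and Molecular Biology* **10**, Article 34.

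## Appendix

### A. Background and Auxiliary Results

We use three published facts.

- **(F1)** Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl 1990).
- **(F2)** The union of all DAGs in an equivalence class is a chain graph. In particular, an edge with the same direction throughout the class lies on no directed cycle of the union (Andersson et al. 1997).
- **(F3)** Suppose a graph has treewidth at most t and maximum degree at most d, where t ≥ 3 and d ≥ 1. Its vertices can be partitioned into bags of size at most 24td, indexed by a rooted forest, so that each edge lies within a bag or joins a bag to its parent (Ding and Oporowski 1995; see Wood 2009).

Write $\mathcal H(A)_{pq}=\operatorname{sgn}(p-q)A_{pq}$, and let dg(A) be the diagonal part of A. For lower triangular M,

$$M=\tfrac12(M+M^\top)+\tfrac12\mathcal H(M+M^\top).\tag{3}$$

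**Lemma 3 (Truncation).**

*(i) If the rows and columns of A have labels $f_p,f'_q\in\{1,\dots,k\}$, then the matrix with entries $\operatorname{sgn}(f_p-f'_q)A_{pq}$ has norm at most h_k‖A‖.*

*(ii) Let r(i) ≥ i, and suppose each index lies in at most N of the intervals [i, r(i)], where N ≥ 2. If A_{ij} = A_{ji} = 0 whenever j > r(i), then $\|\mathcal H(A)\|=O(\log N)\|A\|$.*

*Proof.* Part (i) is the bound of Mathias (1993), and we include the argument. Put φ_l = (2l − 1)π/k. For integers |d| < k,

$$\operatorname{sgn}(d)=\frac1k\sum_{l=1}^k\cot(\varphi_l/2)\sin(d\varphi_l).$$

Indeed, for d ≥ 1 we have $\cot(\varphi/2)\sin d\varphi=1+\cos d\varphi+2\sum_{s=1}^{d-1}\cos s\varphi$, and $\sum_l\cos s\varphi_l=0$ for 0 < s < k. Entrywise multiplication by $\sin((f_p-f'_q)\varphi)$ maps A to $(UAV^*-U^*AV)/(2\mathrm i)$ for diagonal unitaries U and V. It therefore does not increase the norm, and (i) follows.

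For (ii), let d_i ≤ N be the greatest length of a chain of nested intervals whose innermost member is [i, r(i)]. Put

$$Z_{pq}=\big(\operatorname{sgn}(p-q)-\operatorname{sgn}(d_p-d_q)\big)A_{pq}.$$

By (i), $\|\mathcal H(A)-Z\|\le h_N\|A\|$.

The matrix Z vanishes on nested pairs and on disjoint pairs. It is therefore supported on the graph of crossing pairs, those with i < j ≤ r(i) < r(j). An interval that crosses another contains one of its endpoints, so this graph has degree at most 2N. As a subgraph of the interval graph, it has treewidth less than N. By (F3), it has a partition into bags of size at most w = O(N²).

Split Z into three matrices, according to whether the row's bag equals, is a child of, or is the parent of the column's bag. Each is a direct sum of submatrices of Z having at most w rows or at most w columns. Comparisons with w fixed indices can be encoded by labels in {1, …, 2w + 1}. Part (i) thus gives $\|Z\|\le3(h_{2w+1}+h_N)\|A\|$. □

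**Lemma 4 (Interval structure).** *Let G and G′ be DAGs with the same skeleton and no v-structures, whose union is strongly connected. The vertices can be numbered so that the G-children of each i are exactly i + 1, …, r(i), for some r(i) ≥ i.*

*Proof.* Parents and children refer to G unless stated otherwise. Call a list *good* if every parent of each entry after the first is either the preceding entry or a parent of that entry. It suffices to find a good list of all vertices that starts at a source. In such a list parents precede children, and a parent i of j > i + 1 is also a parent of j − 1.

Fix a topological order ≺ of G′. In either DAG, a chordless path whose first edge points forward is directed throughout. Applying this to shortest paths through a connected set Z gives two facts.

- (a) If Z is closed under children and u ∈ Z has no parent in Z, then the outside neighbors of Z are exactly the parents of u.
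- (b) An outside neighbor of Z either precedes all of Z in ≺ or has a G′-parent in Z.

For Z and u as in (a), we prove the following claim by induction on |Z|: *Z has a good list starting at u, and any parent of u that precedes all of Z is a parent of every member of Z.*

The case Z = {u} is trivial. Otherwise let Z₁, …, Z_q be the components of Z ∖ {u}, each of which is closed under children. Let N_i be the set of outside neighbors of Z_i. By (a), N_i is the parent set of a source of Z_i, and it lies in the clique Q = {u} ∪ Pa(u). Also u ∈ N_i.

Let c_i be the ≺-last member of N_i. By strong connectivity some G′-edge leaves Z_i, so c_i does not precede all of Z_i. By (b), c_i has a G′-parent z_i ∈ Z_i. Each c ∈ Q with c ≺ c_i is also a G′-parent of c_i, and so is adjacent to z_i. Hence

$$N_i=\{c\in Q:c\preceq c_i\}.$$

Number the components so that N₁ ⊇ ⋯ ⊇ N_q. The vertex c_{i+1} has no G′-parent in Z_i, because such a parent would form a v-structure with z_{i+1}. By (b), c_{i+1} precedes all of Z_i, and hence so does every member of N_{i+1}. By induction, the members of N_{i+1} are parents of every member of Z_i. Therefore u, followed by the good lists of Z₁, …, Z_q, is a good list.

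Finally, a parent c of u that precedes all of Z satisfies c ≺ u ⪯ c_i. It lies in each N_i, so by induction it is a parent of all of Z_i. This proves the claim. Now take Z to be the whole vertex set. □

The next lemma turns an approximate relation between two effect vectors into an exact one. Its proof is a continuous Newton iteration.

**Lemma 5 (Exact correction).** *There is an absolute η₀ > 0 with the following property. Let Σ⁰ be a correlation matrix with spectrum in [2/3, 3/2]. Suppose that ‖g‖ = 1, that ‖g‖_∞ and ‖g′‖_∞ are at most η₀, and that*

$$\eta:=\|L_\to(\Sigma^0)^{-\top}g-L_\leftarrow(\Sigma^0)^{-\top}g'\|\le\eta_0 .$$

*Then there are a correlation matrix Σ, a vector b and λ > 0 with*

$$\Gamma_\to=g,\qquad\Gamma_\leftarrow=\lambda g',\qquad\|\Sigma-\Sigma^0\|_F+|\lambda-1|=O(\eta).$$

*Proof.* Work on the set 𝒪 of pairs (Σ, λ) in which Σ is a correlation matrix and both λ and the spectrum of Σ lie in (1/2, 2). Write L = L_→ and L′ = L_←. On 𝒪, these matrices and their inverses have norm at most 2. Define

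$$b=L^{-\top}g,\qquad b'=\lambda L'^{-\top}g',\qquad e=b-b',$$

$$\alpha=\frac{e^\top\Sigma b}{b^\top\Sigma b},\qquad Z=\frac{\Sigma(be^\top-eb^\top)}{b^\top\Sigma b}.$$

Then ZΣ is skew-symmetric, and $Z^\top b=e-\alpha b$.

Let P be lower triangular and agree with Z below the diagonal. Set $P_{jj}=-\sum_{l<j}Z_{jl}\Sigma_{lj}$, so that PΣ has zero diagonal. The matrix P′ = P − Z is upper triangular. Since 1/2 ≤ ‖b‖ ≤ 2, we have ‖P‖_F + ‖P′‖_F + |α| = O(‖e‖).

Starting from (Σ⁰, 1), run the smooth flow

$$\dot\Sigma=P\Sigma+\Sigma P^\top=P'\Sigma+\Sigma P'^\top,\qquad\dot\lambda=\alpha\lambda .$$

It preserves the unit diagonal. Differentiating the two unique triangular factorizations gives

$$\dot L=PL-L\,\mathrm{dg}(P),\qquad \dot L'=P'L'-L'\,\mathrm{dg}(P').$$

Therefore

$$\dot b=-P^\top b+L^{-\top}\mathrm{dg}(P)g,\qquad \dot b'=\alpha b'-P'^\top b'+\lambda L'^{-\top}\mathrm{dg}(P')g'.$$

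Subtracting and using $Z^\top b=e-\alpha b$, we obtain

$$\dot e=-e+\alpha e-P'^\top e+L^{-\top}\mathrm{dg}(P)g-\lambda L'^{-\top}\mathrm{dg}(P')g'.$$

We have ‖dg(P)g‖ ≤ ‖P‖_F‖g‖_∞, and likewise for P′ and g′. Hence $\|\dot e+e\|=O((\|e\|+\eta_0)\|e\|)$.

For small η₀, it follows that ‖e(t)‖ ≤ η exp(−t/2) while the flow remains in 𝒪. The speed of the flow, in Frobenius norm, is O(‖e‖), so its total length is O(η). For small η₀ it therefore stays in a compact subset of 𝒪, exists for all time, and converges. At the limit e = 0. □

### B. Proofs

**Proof of Lemma 1.** Under G\*, the Markov and conditional mean assumptions make each post-treatment error uncorrelated with that variable's non-descendants.

In every G ∈ **G**, replace the edges within X ∪ {W} by one fixed complete DAG. By (F1), the graphs remain equivalent. The Gaussian law with the model's covariance is Markov to the modified G\*, and hence to each modified G. So under every G, each post-treatment residual is uncorrelated with that variable's non-descendants.

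Solving the surrogate equations now gives $\Sigma=L_GD_GL_G^\top$. Solving the outcome equations writes Y as an affine function of (X, S) plus an uncorrelated error, so the coefficient of S is b. Summing over directed paths gives $\Gamma_G=L_G^\top b$.

A Schur complement of a principal submatrix of Σ has spectrum in [λ_min(Σ), λ_max(Σ)]. This applies to the diagonal entries of D_G and to the blocks of Σ₀. The norm inequality then follows from $\Gamma_G^\top D_G\Gamma_G=b^\top\Sigma b$.

For (ii), the matrix $L_G\tilde L_G^{-1}$ is block unit lower triangular. Uniqueness of the block factorization gives $L_G\tilde L_G^{-1}=L_0$ and $\tilde L_GD_G\tilde L_G^\top=\Sigma_0$. □

**Proof of Theorem 1.** Fix G, and order each block topologically for G. For 0 ≤ t ≤ 1, let T_t be the lower triangular Cholesky factor of $\Sigma_0^t$. The matrix $U_t=\Sigma_0^{-t/2}T_t$ is orthogonal and block diagonal. With $A_t=U_t^\top(\log\Sigma_0)U_t$,

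$$U_t^\top\dot U_t=T_t^{-1}\dot T_t-\tfrac12A_t .$$

The left side is skew-symmetric, and $T_t^{-1}\dot T_t$ is lower triangular. By (3), $U_t^\top\dot U_t=\tfrac12\mathcal H(A_t)$.

The map ℋ annihilates multiples of I, and A_t is within ½ log κ of such a multiple. Applying Lemma 3(i) to each block gives $\|\dot U_t\|\le\tfrac14h_k\log\kappa$. Thus the vector $U_t^\top\Sigma_0^{1/2}b_0$ turns through an angle of at most ¼h_k log κ. It starts along δ° and ends at $T_1^\top b_0=D_G^{1/2}\Gamma_G$.

Next follow $y_t=D_G^{(1-t)/2}\Gamma_G$, which satisfies $\dot y_t=-\tfrac12(\log D_G)y_t$. The matrix ½ log D_G is within ¼ log κ of a multiple of I. So y_t turns through at most ¼ log κ before reaching Γ_G.

Adding the two angles gives Θ. Treating all surrogates as one block proves the last statement. □

**Proof of Theorem 2.** If ω = 1, all blocks are singletons and the effect vectors coincide. Otherwise put ϵ = log ω · log κ. Since angles are at most π, we may assume that ϵ is below a small absolute constant. In particular, κ − 1 ≤ 2 log κ.

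Apply Lemma 1(ii) with **F** = {G, G′}, and fix one of its blocks. Each edge in the block lies on a directed cycle of G ∪ G′. By (F1) and (F2), it belongs to no v-structure. Number the block as in Lemma 4. A vertex and its parents in the block form a clique, so they number at most ω.

Let K be the inverse of this block of Σ₀, scaled to have spectrum in [1, κ]. Since parents of a common child are adjacent, K_{ji} = 0 for j > r(i). Put E = K − I, and write

$$I+tE=R_t^\top R_t\qquad(0\le t\le1),$$

with R_t lower triangular and of positive diagonal. Downward induction on j shows that (R_t)_{ji} = 0 for j > r(i). Differentiating and using (3) gives

$$\dot R_tR_t^{-1}=\tfrac12A+\tfrac12\mathcal H(A),\qquad A=R_t^{-\top}ER_t^{-1}.$$

Suppose that M = I − R_t has norm at most 1/2. Then

$$A=\sum_{p,q\ge0}(M^p)^\top EM^q .$$

The vertices reachable from i in at most s steps form an interval [i, r_s(i)]. Each vertex lies in at most ω^s of these intervals.

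Suppose entry (i′, i) of the (p, q) term is nonzero, with i′ > i. Then there are equal or adjacent vertices j′ and j such that j′ ≥ i′ and j is reachable from i in at most q steps. Hence i′ ≤ j′ ≤ r(j) ≤ r_{q+1}(i). The case i′ < i is symmetric. Lemma 3(ii) therefore applies to this term with N = ω^{p+q+1}, and

$$\|\mathcal H(A)\|=O(\log\omega)\,\|E\|\sum_{p,q\ge0}(p+q+1)2^{-p-q}=O(\epsilon).$$

Also ‖A‖ ≤ 4‖E‖ = O(ϵ). Thus $\|\dot R_t\|=O(\epsilon)$ as long as ‖R_t − I‖ ≤ 1/2. Since R₀ = I and ϵ is small, this holds throughout [0, 1], and ‖R₁ − I‖ = O(ϵ).

The corresponding block of $\tilde L_G$ is $R_1^{-1}\mathrm{dg}(R_1)$. Taking the maximum over blocks gives $\|\tilde L_G-I\|=O(\epsilon)$, so ‖Γ_G − b₀‖ = O(ϵ)‖b₀‖. Exchanging G and G′ gives the same estimate for Γ_{G′}, with the same b₀. The angle bound follows. □

**Proof of Lemma 2.** With oracle tests, all assumptions other than faithfulness hold by construction. The only d-separation in G_σ is that of W and Y given all of S.

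Given W = w, the vector (S, Y) has law N(wμ, Ω), where μ = (β, bᵀβ). For a set A of its coordinates, put $K^A=(\Omega_{AA})^{-1}$ and $\nu^A=K^A\mu_A$. Up to an additive constant, the joint log density of these coordinates and W is

$$-\tfrac12x^\top K^Ax+w(x^\top\nu^A-c_A).$$

Independence of two variables given the others forces the corresponding mixed derivative or difference to vanish. There are three cases.

- For u, v ∈ A with W conditioned on, it equals $-K^A_{uv}$.
- For W and v ∈ A, it equals $\nu^A_v$.
- For u, v ∈ A with W summed out, it equals $-K^A_{uv}+\nu^A_u\nu^A_v\,\ell'(x^\top\nu^A-c_A)$, where ℓ is the logistic function. This vanishes identically only if $K^A_{uv}=0$.

Each $K^A_{uv}$ is a nonzero rational function of Ω, and every positive definite Ω arises from (2) after rescaling variables. So for a dense set of (Σ, b), all these entries and all b_j are nonzero.

Fix such a pair. If A omits some coordinate, the map β ↦ ν^A is onto. If A contains all coordinates, then ν^A = (Σ⁻¹β, 0). A generic β therefore makes every $\nu^A_v$ nonzero, except the one corresponding to W ⊥ Y | S. This proves faithfulness.

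The m! models have the same law, so AKM's Theorem 1 puts every G_σ in **G**. No other DAG with this skeleton respects the stages. □

**Proof of Proposition 1.** We use the classical fact that arctan has bounded real part and unbounded imaginary part on the unit disk. Put

$$n=\frac{m}{\log^5m},\qquad\rho=1-\frac1n,\qquad c=\frac{\theta}{\operatorname{artanh}\rho}=\frac{2\theta}{\log(2n-1)},$$

and let F(w) = exp(c arctan(ρw)). This function has real Taylor coefficients, with F(0) = 1 and $F(\mathrm i)=e^{\mathrm i\theta}$. On |w| < 1/ρ, it satisfies |log |F|| ≤ πc/4.

Write $F=\sum f_lw^l$ and $1/F=\sum a_lw^l$, and set $\tau_j=\sum_{l\ge j}|a_l|$. Cauchy's estimate gives |a_l| ≤ 2ρ^l for large m. Comparing power series gives $\sum|a_l|\le\exp(c\operatorname{artanh}\rho)=e^\theta<5$. With N = ⌈3n log m⌉, it follows that

$$\sum_{j>N}\tau_j\le 2n^2\rho^N\le1,\qquad\sum_{j\ge1}\tau_j^2=O(N).\tag{4}$$

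*Step 1: A stationary model.* Let the ζ_t be independent standard normals, and put $\xi_t=\sum_l f_l\zeta_{t-l}$. Then $\zeta_t=\sum_l a_l\xi_{t-l}$. The spectral density |F|² lies between $e^{-\pi c/2}$ and $e^{\pi c/2}$. So the L² norm of a linear combination of the ξ_t is within a factor 2 of the Euclidean norm of its coefficients. Also, the correlation matrix Σ⁰ of ξ₁, …, ξ_m has condition number at most $e^{\pi c}$.

*Step 2: Approximate effects.* For integers j, define

$$g_j=\cos(\tfrac{\pi j}2+\psi),\qquad x_j=\cos(\tfrac{\pi j}2+\psi-\theta),\qquad g'_j=\cos(\tfrac{\pi j}2+\psi-2\theta).$$

As vectors, these are restricted to 1 ≤ j ≤ m. Since $1/F(\mathrm i)=e^{-\mathrm i\theta}$, we have $\sum_la_lg_{t+l}=x_t$.

Expand $\sum_{j=1}^mg_j\zeta_j$ in the ξ_t. For 1 ≤ t ≤ m, the coefficient of ξ_t differs from x_t by at most τ_{m−t+1}. For t ≤ 0, its absolute value is at most τ_{1−t}. By (4),

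$$\Big\|\sum_{j=1}^mg_j\zeta_j-\sum_{t=1}^mx_t\xi_t\Big\|_{L^2}=O(\sqrt N).$$

Let u_j be the residual of ξ_j on ξ₁, …, ξ_{j−1}. Then u_j − ζ_j is the residual of $-\sum_{l\ge j}a_l\xi_{j-l}$ on those variables, so its norm is at most 2τ_j. Each of the families (u_j) and (ζ_j) is orthogonal, with norms at most 2. Using orthogonality for j ≤ N and (4) for j > N gives

$$\Big\|\sum_{j=1}^mg_j(u_j-\zeta_j)\Big\|_{L^2}=O(\sqrt N).$$

The coefficient vector of $\sum g_ju_j$ is $L_\to^{-\top}g$. Hence $\|L_\to^{-\top}g-x\|=O(\sqrt N)$, uniformly in ψ.

Reversing the indices preserves Σ⁰. It turns (g′, x) into the pair (g, x) with phase 2θ − ψ − π(m + 1)/2. So $\|L_\leftarrow^{-\top}g'-x\|=O(\sqrt N)$ as well.

*Step 3: Correction.* We have ‖g‖² = m/2 + O(1). After dividing g and g′ by ‖g‖, Lemma 5 applies with $\eta=O(\sqrt{N/m})=O(\log^{-2}m)$. Rescaling b gives Γ_→ = g and Γ_← = λg′, with log κ ≤ πc + O(log⁻² m). This is the stated bound.

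Finally, change the sign of S_j for j ≡ 1, 2 (mod 4). This turns g into z(ψ) and g′ into z(ψ − 2θ). □

We record one more property of this construction. On the unit circle, |F(w)|² = 1 + 2c Re arctan(ρw) + O(c²). Taking the first Fourier coefficient shows that the final matrix satisfies

$$|\Sigma_{j,j+1}|=c+O(\log^{-2}m)\qquad(1\le j<m).\tag{5}$$

**Proof of Theorem 3.** Apply Proposition 1 with θ = π/2 and ψ = π/4, and multiply b by √2. Then Γ_→ = **1** and Γ_← = −λ**1**. We perturb this example so that its effect vectors positively span ℝ^m.

Let Γ^{(j)} be the effect vector of the forward order with j and j + 1 exchanged. Since ‖Σ − I‖ = O(1/log m), the covariance of ξ_j and ξ_{j+1} given ξ₁, …, ξ_{j−1} is Σ_{j,j+1} + O(log⁻² m). It is nonzero by (5), because c ∼ π/log m. Divide it by the conditional variances of ξ_j and ξ_{j+1} to obtain p_j and q_j, respectively. These two numbers have the same sign, and |p_j| < 1.

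In any order, a variable's effect is its coefficient in the regression of bᵀξ on that variable and its predecessors. Let y and y′ be the coefficients of ξ_j and ξ_{j+1} in the regression on ξ₁, …, ξ_{j+1}. The two effects are (y + p_jy′, y′) = (1, 1) before the exchange and (y, y′ + q_jy) after it. All other effects are unchanged. With e_j the standard basis vectors,

$$d_j:=\Gamma^{(j)}-\mathbf 1=-p_je_j+q_j(1-p_j)e_{j+1}.$$

The d_j are linearly independent. They are orthogonal to the positive vector v defined by v₁ = 1 and v_{j+1} = p_jv_j/(q_j(1 − p_j)). Hence **1**, d₁, …, d_{m−1} is a basis of ℝ^m.

Keep m fixed, and put $d=\sum_jd_j$. For small t > 0, apply Lemma 5 to $g=\mathbf 1/\sqrt m$ and $g'=-\lambda(\mathbf 1+td)/\sqrt m$. After rescaling b, we obtain parameters that converge to (Σ, b) as t → 0 and satisfy

$$\Gamma_{\to,t}=\mathbf 1,\qquad\Gamma_{\leftarrow,t}=-\lambda_t(\mathbf 1+td),\qquad\lambda_t>0 .$$

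For small t, the vectors **1** and $\Gamma_t^{(j)}-\mathbf 1$ still form a basis. In this basis d has coordinates α₀ → 0 and α_j → 1 for j ≥ 1. Therefore

$$-\frac{\Gamma_{\leftarrow,t}}{\lambda_t}=\Big(1+t\alpha_0-t\sum_{j\ge1}\alpha_j\Big)\Gamma_{\to,t}+t\sum_{j\ge1}\alpha_j\Gamma_t^{(j)},$$

and all coefficients on the right are positive for small t.

Suppose δ has nonnegative gain in these m + 1 graphs. The identity forces all those gains to be zero, and the basis property then gives δ = 0. This proves (iii) for the perturbed parameters.

By compactness of the unit sphere, (iii) is an open condition. Lemma 2 supplies an admissible pair close enough to retain (i)–(iii). Take G\* = G_→ and G′ = G_←. □

**Proof of Theorem 4.** *Lower bounds.* Using δ°, Theorem 1 and Lemma 1(i) give V ≥ κ^{−1/2} cos Θ when Θ ≤ π/2.

If $\Gamma_{G^*}\ge0$, the unit vector along $\Gamma_{G^*}$ is feasible for V₊, and it lies within an angle 2Θ of every Γ_G. So V₊ ≥ κ^{−1/2} cos 2Θ when Θ ≤ π/4.

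Now use (1), κ_m → 1, and V, V₊ ≥ 0. This also settles θ = 0.

*Upper bounds.* Let θ > 0, and fix θ′ ∈ (0, π/2] with θ′ < θ. For large m, the pairs given by Proposition 1 for θ′ have κ < κ_m. The two ratios are continuous in (Σ, b). By Lemma 2, we may therefore use these pairs to bound the infima, provided that Γ_→ > 0 in the case of v₊. Take G\* = G_→.

We have z(ψ) + z(ψ − 2θ′) = 2 cos θ′ · z(ψ − θ′), and ‖z(·)‖² = m/2 + O(1). Hence

$$V\le\frac{\|\Gamma_\to+\Gamma_\leftarrow\|}{2\|\Gamma_\to\|}=\cos\theta'+o(1).$$

Letting θ′ increase to min{θ, π/2} gives the limit of v. If θ > π/2, Theorem 3 gives a model with V = 0.

For v₊, first suppose θ ≤ π/4, and choose 0 < ψ < 2θ′. Then Γ_→ > 0. The odd entries of Γ_← are negative, and its even entries equal λ cos(2θ′ − ψ). A nonnegative δ with ‖δ‖ ≤ 1 gains at most the norm of the positive part of Γ_← in that graph. So V₊ ≤ cos(2θ′ − ψ) + o(1). Let ψ decrease to 0 and θ′ increase to θ.

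If θ > π/4, choose θ′ > π/4 and ψ = θ′ − π/4. Then every entry of Γ_→ is positive and every entry of Γ_← is negative. These inequalities persist at a nearby admissible pair, for which V₊ = 0. □
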